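# THE EXACT BANDWIDTH CONDITION FOR ALMOST SURE CONVERGENCE OF CONDITIONAL EMPIRICAL DISTRIBUTION FUNCTIONS UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

For strong mixing rates ranging from polynomial to geometric, we give a series test on the bandwidths that is necessary and sufficient for distribution-free almost sure convergence of the kernel conditional empirical distribution function. Geometric mixing permits exactly the same bandwidths as independence. Under mixing of any polynomial order, a power of $\ln n$ observations per window is enough. We also find the critical power for weighted sup-norms and for the Nadaraya–Watson estimate with unbounded responses.

*AMS subject classifications.* Primary 60F15, 62G05; secondary 60G10.

*Key words and phrases.* Conditional empirical distribution function, Glivenko–Cantelli theorem, strong mixing, bandwidth, Nadaraya–Watson estimator.

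## 0. Introduction and main results

This paper determines the bandwidths for which a conditional empirical distribution function converges almost surely when the data mix at a given rate and are otherwise arbitrary. Let $\xi_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a strictly stationary sequence in $\mathbb R^d\times\mathbb R^{d'}$, with strong mixing coefficients

$$\alpha(n)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(\xi_i,i\le0),\ B\in\sigma(\xi_i,i\ge n)\}.$$

Write $(X,Y)$ for $\xi_0$, $\mu$ for the law of $X$, and $m(y|x)=\mathbb P(Y\le y|X=x)$ for a conditional distribution function. "Almost all $x$" refers to $\mu$.

Throughout, $a_n>0$ and $a_n\to0$. No monotonicity is assumed. Define the windows $B(x,a)=\prod_{j=1}^d(x_j-a/2,x_j+a/2]$ and $B_n(x)=B(x,a_n)$. With $0/0=0$, put

$$m_n(y|x)=\frac{\sum_{i=1}^n1_{\{Y_i\le y,\ X_i\in B_n(x)\}}}{\sum_{i=1}^n1_{\{X_i\in B_n(x)\}}},\qquad D_n(x)=\sup_y|m_n(y|x)-m(y|x)|.$$

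For independent data, Theorem 1 of Stute (1986) asserts that $D_n(x)\to0$ with probability one, for almost all $x$, if

$$\sum_n\exp(-\rho na_n^d)<\infty\quad\text{for all }\rho>0.\tag{1}$$

That assertion needs one qualification. Call $x$ *regular* if, for each $j$, every atom of the $j$th marginal of $m(\cdot|x)$ is also an atom of the coordinate $Y^j$. If $x$ is not regular, some marginal has an atom, of size $s$ say, at a value that is almost surely never observed. Then $D_n(x)\ge s/2$ for all $n$, whatever the bandwidths. This happens at almost all $x$ when $Y=X$ is uniform. So sup-norm convergence can only be asked for at regular points. Almost all points are regular if the conditional marginals are continuous, or if $Y$ is discrete.

By a *rate* we mean a function $\varphi=e^{-g}$, where $g$ is continuous and concave on $[0,\infty)$, $g(0)=0$, and for some $\vartheta<1$

$$\varphi(2t)\le\vartheta\varphi(t),\qquad t\ge1.\tag{2}$$

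Examples are $(1+t)^{-\gamma}$ for any $\gamma>0$, and $\exp(-ct^\beta)$ for $c>0$, $0<\beta\le1$. The bandwidths enter only through

$$b_k=\min\{na_n^d:\ 2^k\le n<2^{k+1}\}.$$

**THEOREM 1.** *Let $\varphi$ be a rate. The condition*

$$\sum_k\varphi(\rho b_k)<\infty\quad\text{for all }\rho>0\tag{3}$$

*is necessary and sufficient in order that, for every stationary sequence with $\alpha(n)=O(\varphi(n))$ and almost all regular $x$,*

$$D_n(x)\to0\quad\text{with probability one.}\tag{4}$$

*Under (3) we also have, for every such sequence and almost all $x$, regular or not, that $m_n(\cdot|x)\to m(\cdot|x)$ weakly with probability one. For $\varphi(t)=e^{-ct}$, condition (3) is necessary even if (4) is required only of independent sequences.*

For $\varphi(t)=e^{-t}$ the series (3) retains just one term of (1) from each dyadic block. When $na_n^d$ is nondecreasing, the theorem gives the following exact conditions.

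- For independent or geometrically mixing data: $na_n^d/\ln\ln n\to\infty$. Condition (1) requires $na_n^d/\ln n\to\infty$.
- For $\alpha(n)=O(\exp(-cn^\beta))$, $0<\beta<1$: $na_n^d/(\ln\ln n)^{1/\beta}\to\infty$.
- For $\alpha(n)=O(n^{-\gamma})$: $\sum_n n^{-1}(na_n^d)^{-\gamma}<\infty$. Thus $na_n^d=(\ln n)^s$ is admissible if and only if $s>1/\gamma$. The mixing coefficients need not be summable.

For independent data, the $\ln n$ condition also appears in Greblicki, Krzyżak and Pawlak (1984). The $\ln\ln n$ threshold is familiar from Deheuvels (1974) for density estimates and from Devroye (1982) for nearest neighbor regression. Einmahl and Mason (2005) obtain rates uniformly in $x$ and in the bandwidth, under density assumptions.

For mixing data, the closest work known to us is that of Boente and Fraiman (1989), Irle (1997), Lu and Cheng (1997) and Walk (2010). These papers give sufficient conditions for strong pointwise consistency. As far as we know, the available distribution-free conditions under polynomial strong mixing make $na_n^d$ grow like a power of $n$.

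Such powers arise because, at a fixed $x$, a mixing coefficient has to be compared with the very small number $\mu(B_n(x))$. We avoid this comparison by regarding the factors of a characteristic function as random elements of $L^2(\mu)$ (Lemma 5). To reach the exact threshold, we then bound the clusters of visits to all small windows by a single random variable (Lemma 6).

The method also covers weighted distances. For a positive Borel function $h$ on $\mathbb R^{d'}$, nondecreasing in each coordinate, put

$$D_n(h,x)=\sup_y\frac{|m_n(y|x)-m(y|x)|}{h(y)}.$$

**THEOREM 2.** *Let $\gamma>0$, $r>1$ and $\kappa_0=\gamma(r-1)/(\gamma+r)$. Suppose that $\alpha(n)=O(n^{-\gamma})$, $\mathbb E\,h(Y)^{-r}<\infty$, and*

$$\sum_kb_k^{-\kappa}<\infty\quad\text{for some }0<\kappa<\kappa_0.\tag{5}$$

*Then $D_n(h,x)\to0$ with probability one for almost all regular $x$. If instead*

$$b_k\to\infty\quad\text{and}\quad\sum_kb_k^{-\kappa}=\infty\quad\text{for some }\kappa>\kappa_0,\tag{6}$$

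*the conclusion fails for some sequence and weight satisfying the other hypotheses.*

For independent data $\gamma$ is arbitrary, so $na_n^d\ge(\ln n)^s$ with $s>1/(r-1)$ suffices. The hypotheses of Stute's Theorem 2 force $na_n^d/(n^{1/r}\ln n)\to\infty$.

## 1. A strong law for the Nadaraya–Watson estimate under mixing

Let $d'=1$. The regression function and its Nadaraya–Watson estimate are

$$m(x)=\mathbb E(Y|X=x),\qquad m_n(x)=\int y\,m_n(dy|x).$$

For independent data, distribution-free strong laws were proved by Devroye (1981) and by Greblicki, Krzyżak and Pawlak (1984) for bounded $Y$. Unbounded responses were treated by Stute (1986) and by Kozek, Leslie and Schuster (1998). Walk (2010) allows unbounded responses and polynomial mixing. The next result identifies how moments and mixing trade off against the bandwidth. It does not require $x$ to be regular.

**THEOREM 3.** *Suppose that $\alpha(n)=O(n^{-\gamma})$ and $\mathbb E|Y|^r<\infty$, where $\gamma>0$ and $r>1$. Under (5), $m_n(x)\to m(x)$ with probability one for almost all $x$. Under (6), this fails for some such sequence.*

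For $na_n^d=(\ln n)^s$, the critical power in Theorems 2 and 3 is therefore

$$s=\frac{\gamma+r}{\gamma(r-1)}.$$

Unlike Theorem 1, these two theorems leave the borderline case undecided.

## 2. Lemmas and proofs

The letter $C$ denotes constants that may change from line to line. We consider only $x$ in the support of $\mu$. For $0\le f\in L^1(\mu)$ let $f^*(x)$ be the supremum over $n$ of the $\mu$-averages of $f$ on $B_n(x)$. The first lemma collects covering facts of a standard kind; compare Wheeden and Zygmund (1977, Chapter 10) and Devroye (1981).

**LEMMA 4.**

(a) *$\mu(f^*>\lambda)\le2^d\lambda^{-1}\int f\,d\mu$, and the averages of $f$ on $B_n(x)$ tend to $f(x)$ for almost all $x$.*

(b) *$\inf_n\mu(B_n(x))/a_n^d>0$ for almost all $x$.*

(c) *For all $z\in\mathbb R^d$ and $p>0$, $\ \mu\{x:z\in B_n(x)\text{ and }\mu(B_n(x))\le p\text{ for some }n\}\le2^dp$.*

(d) *For almost all $x$, $\mu(B(x,12a))\le a^{-d/4}\mu(B(x,a))$ for all sufficiently small $a$.*

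**PROOF.** For every finite measure $\nu$,

$$\mu\{x:\nu(B_n(x))>\lambda\mu(B_n(x))\text{ for some }n\}\le2^d\nu(\mathbb R^d)/\lambda.$$

To see this, restrict to a bounded set of $x$ and finitely many $n$. Repeatedly select a largest qualifying window whose center is still uncovered. This ends in a finite cover. Two selected windows containing a point $z$ cannot have their centers in the same orthant at $z$, since the earlier window would contain the later center. So the cover has multiplicity at most $2^d$, which gives the inequality.

The choice $d\nu=f\,d\mu$ and approximation by continuous functions give (a). Lebesgue measure on large cubes gives (b), and $\nu=\delta_z$ gives (c).

For (d), tile $\mathbb R^d$ by half-open cubes $Q$ of side $2^{-j-1}$. If $x\in Q$, then $Q\subset B(x,2^{-j})$, while $B(x,24\cdot2^{-j})$ lies in the cube of side $25\cdot2^{-j}$ concentric with $Q$. The enlarged cubes have bounded overlap. Hence the ratio $\mu(B(x,24\cdot2^{-j}))/\mu(B(x,2^{-j}))$ has $\mu$-integral at most $C$. By Borel–Cantelli it is $O(2^{jd/5})$ for almost all $x$, and (d) follows. □

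We shall use the Hilbert space covariance inequality of Dehling and Philipp (1982) in the following form. Let $\nu$ be either $\mu$ or counting measure on a countable set. Let $U,U'$ be random elements of complex $L^2(\nu)$, measurable with respect to $\sigma(\xi_i,i\le j)$ and $\sigma(\xi_i,i\ge j+n)$, with norms bounded by constants $A,A'$. Then

$$\int|\mathbb E[U(x)U'(x)]-\mathbb EU(x)\,\mathbb EU'(x)|\,\nu(dx)\le C\alpha(n)AA'.\tag{7}$$

Here is the short argument. Reduce to real $U,U'$ and absorb the sign of the covariance into $U(x)$. The left side becomes $\mathbb E\langle U,U'\rangle-\langle\mathbb EU,\mathbb EU'\rangle$. For finitely valued elements this is $\sum c_{il}\langle u_i,u_l'\rangle$, where $c_{il}$ is the covariance of the indicators of $\{U=u_i\}$ and $\{U'=u'_l\}$. We have $|\sum c_{il}s_is_l'|\le4\alpha(n)$ for all scalars $s_i,s_l'\in[-1,1]$. Grothendieck's inequality extends this bound, up to an absolute constant, to vectors in the unit ball. Approximation gives (7).

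The next lemma compares dependent and independent blocks. Using characteristic functions for this purpose is classical, and dyadic recursions are familiar from Ibragimov (1975). That integration over $x$ improves covariance bounds for kernel estimates is known from the variance inequalities in Rio (2000, Chapter 1). What matters below is that the error depends on $N$ and $p$ only through their product.

**LEMMA 5.** *Let $\zeta(x,z)\in[0,1]$ be jointly measurable, with $\int\zeta(x,z)\mu(dx)\le2^dp$ for all $z\in\mathbb R^{d+d'}$. Cut $\{1,\dots,N\}$ into consecutive blocks of length $q$, the last possibly shorter. Let $V_1(x),V_2(x),\dots$ be the sums of $\zeta(x,\xi_i)$ over the odd-numbered blocks, or else over the even-numbered blocks. Put $S=\sum V_u$, and let $S^*$ be a sum of independent copies of the individual $V_u$. Then for $\sigma>0$*

$$\mathbb P(|S(x)-\mathbb ES(x)|>\sigma)\le\mathbb P(|S^*(x)-\mathbb ES(x)|>\sigma/2)+R(x),$$

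*where $R\ge0$ and, with $C$ depending only on $d$,*

$$\int R\,d\mu\le C\,\frac{Np}{\sigma}\sum_{s\ge0}\alpha(2^sq).$$

**PROOF.** We may assume that there are at least two terms $V_u$. Add zero terms to make their number $2^J$, with $2^Jq\le2N$. For $u<v$, the time indices of $V_u$ and $V_v$ are at least $(v-u)q$ apart. Fix a real $\theta$ and put $F_I=\exp(\mathrm i\theta\sum_{u\in I}V_u)$. Since $|e^{\mathrm iv}-1|^2\le2|v|$, every sample path satisfies

$$\|F_I-1\|_{L^2(\mu)}^2\le2^{d+1}|\theta|pq|I|.\tag{8}$$

Let $I,I'$ be adjacent intervals of $2^j$ indices each. Let $I_s$ consist of the elements of $I$ at distance at least $2^s$ from $I'$. Then

$$F_I-1=\sum_{s=0}^jU_s,\qquad U_s=F_{I_s}-F_{I_{s+1}}.$$

Here $|U_s|=|F_{I_s\setminus I_{s+1}}-1|$, so (8) gives $\|U_s\|^2\le C|\theta|pq2^s$. Expand $F_{I'}-1=\sum U'_{s'}$ in the same way. The time gap between $U_s$ and $U'_{s'}$ is at least $2^{\max(s,s')}q$. By (7),

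$$\begin{aligned}\int|\mathbb EF_{I\cup I'}-\mathbb EF_I\,\mathbb EF_{I'}|\,d\mu&\le C|\theta|pq\sum_{s,s'\le j}2^{(s+s')/2}\alpha(2^{\max(s,s')}q)\\&\le C|\theta|pq\sum_{s\le j}2^s\alpha(2^sq).\end{aligned}$$

Now bisect $\{1,\dots,2^J\}$ repeatedly. There are $2^{J-j-1}$ pairs of intervals of length $2^j$. The errors add, because characteristic functions have modulus at most one. Summing over $j\ge s$ first, we get

$$\int|\mathbb Ee^{\mathrm i\theta S}-\mathbb Ee^{\mathrm i\theta S^*}|\,d\mu\le C|\theta|Np\sum_{s\ge0}\alpha(2^sq).\tag{9}$$

Fix a smooth function $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$, and take

$$R=\Big|\mathbb E\chi\Big(\frac{S-\mathbb ES}\sigma\Big)-\mathbb E\chi\Big(\frac{S^*-\mathbb ES}\sigma\Big)\Big|.$$

We have $\chi(z)=\int e^{\mathrm ivz}\hat\chi(v)\,dv$ with $\int|v\hat\chi(v)|\,dv<\infty$. Apply (9) with $\theta=v/\sigma$. □

Bounding each $V_u$ by $q$ is too crude to give (3). The following lemma provides a better bound, valid for all small windows at once.

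**LEMMA 6.** *Let $\alpha(n)=O(\varphi(n))$ for a rate $\varphi=e^{-g}$, and put $\varepsilon_j=2^{-j}\varphi(2^j)$. There is a measurable function $T\ge1$ of the sequence $(X_i)$ such that $\Gamma=g(T)e^{g(T)/32}$ is integrable and the following holds. Whenever $a<1/3$, $\mu(B(x,12a))\le\varepsilon_j$ and $X_0\in B(x,a)$,*

$$\#\{i:|i|<2^j,\ X_i\in B(x,a)\}\le T.$$

**PROOF.** We use the familiar one-third trick. Translate the system of dyadic cubes of side at most one by each vector in $\{0,1/3\}^d$. In one dimension, the endpoints of the two grids of mesh $2^{-v}$ are at least $2^{-v}/3$ apart. Choosing $3a<2^{-v}\le6a$, we find a cube $Q$ in one of the $2^d$ systems with $B(x,a)\subset Q\subset B(x,12a)$. It therefore suffices to construct $T$ for the cubes of mass at most $\varepsilon_j$ in one system, and then take the maximum over the systems.

Write $z\sim_lz'$ if some cube of the system with mass at most $\varepsilon_l$ contains both points. Put

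$$T_j=1+\sum_{l=0}^{j-1}\#\{i:2^l\le|i|<2^{l+1},\ X_i\sim_lX_0\},\qquad T=\lim_jT_j.$$

Then $T_j<2^{j+1}$. If $X_0\in Q$ and $\mu(Q)\le\varepsilon_j$, then $T_j$ counts every visit to $Q$ at times $|i|<2^j$, because $\varepsilon_l$ decreases. Only the integrability of $\Gamma$ remains to be shown.

Let $j\ge1$, and split $T_{j+1}-T_j=\Delta^++\Delta^-$ according to the sign of $i$. Put $\ell=2^{j-1}$, $I=\{1,\dots,\ell\}$ and $I'=\{2\ell+1,\dots,5\ell\}$. Let $Q$ range over the maximal cubes of mass at most $\varepsilon_j$; these are disjoint. Let $\nu_Q$ and $\nu'_Q$ count the visits to $Q$ during $I$ and $I'$.

Move the time origin to $i\in I$. If $X_i\in Q$, the shifted $T_j$ is at least $\nu_Q$ and the shifted $\Delta^+$ is at most $\nu_Q'$. If $X_i$ lies in no such cube, the shifted $\Delta^+$ vanishes. By stationarity,

$$\ell\,\mathbb E\sqrt{\Delta^+/T_j}\le\sum_Q\mathbb E\sqrt{\nu_Q\nu'_Q}.$$

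The vectors $(\sqrt{\nu_Q})_Q$ and $(\sqrt{\nu'_Q})_Q$ have squared norms at most $\ell$ and $3\ell$. Also $\sqrt\nu\le\nu$ for integers $\nu\ge0$. So (7) bounds the right side by

$$C\ell\alpha(\ell)+3\ell^2\sum_Q\mu(Q)^2\le C\ell\alpha(\ell)+3\ell^2\varepsilon_j\le C\ell\varphi(\ell).$$

The same argument, with time reversed, applies to $\Delta^-$. Using $\ln(1+v)\le\sqrt v$ and (2), we obtain

$$\mathbb E\ln(T/T_j)\le C\sum_{l\ge j}\varphi(2^{l-1})\le C\varphi(2^{j-1}).$$

Markov's inequality gives $\mathbb P(T>2^{j+2})\le C\varphi(2^{j-1})$. Hence, by concavity of $g$,

$$\mathbb P(T>s)\le C\varphi(s/16)\le Ce^{-g(s)/16}.$$

Since $g$ is continuous and increases strictly to infinity, $\mathbb P(g(T)>v)\le Ce^{-v/16}$. Thus $\mathbb E\Gamma<\infty$. □

We next reduce almost sure convergence to a sparse family of sums. Assume $b_k\to\infty$, as follows from either (3) or (5). For a Borel function $w\ge0$ with $\mathbb Ew(Y)<\infty$, put

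$$m_n^*(w|x)=\frac{\sum_{i=1}^nw(Y_i)1_{\{X_i\in B_n(x)\}}}{n\mu(B_n(x))},\qquad f(x)=\mathbb E(w(Y)|X=x).$$

Let $L$ be a power of two, and consider only $k$ so large that $2^k\ge L$ and $b_k\ge L$. Let $\mathcal I_k$ be the set of triples $(N,p,\pm)$ with

$$N\in\{2^k(1+j/L):0\le j\le L\},\qquad p\in\{2^{-j/L}:j\ge0\},\qquad t:=2^kp\ge b_k/L.$$

Always $Np\le2t$. For fixed $L$ there are $O(k)$ triples, of which $O(1)$ have $t$ in any given interval $[s,2s)$. Constants may now depend on $L$.

Among the windows $B_n(x)$ with $2^k\le n<2^{k+1}$ and $2^{-1/L}p<\mu(B_n(x))\le p$, let $A^+(x)$ be the largest and $A^-(x)$ the smallest. Both are empty if there is no such window. To each triple attach the sum

$$Z(x)=\sum_{i=1}^Nw(Y_i)1_{\{X_i\in A^\pm(x)\}}.$$

By Lemma 4(c),

$$\mu\{x:z\in A^\pm(x)\}\le2^dp\quad\text{for all }z.\tag{10}$$

**LEMMA 7.** *Suppose that for every $L$ and almost all $x$*

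$$\sum_k\sum_{\mathcal I_k}\mathbb P(|Z(x)-\mathbb EZ(x)|>t/L)<\infty.\tag{11}$$

*Then $m_n^*(w|x)\to f(x)$ with probability one for almost all $x$.*

**PROOF.** Fix $x$ outside the null sets. By Lemma 4(b), for large $L$ we have $\mu(B_n(x))\ge2a_n^d/L$ for all $n$. Given $2^k\le n<2^{k+1}$, choose the grid value $p$ with $2^{-1/L}p<\mu(B_n(x))\le p$. Then $t\ge b_k/L$ and $n\mu(B_n(x))\ge t/2$.

Choose consecutive grid times $N\le n<N'$. The numerator of $m_n^*$ lies between the sums $Z^-$ and $Z^+$ attached to $(N,p,-)$ and $(N',p,+)$. Put $f_c=(f-c)_+$. Since $\mu(A^+\setminus A^-)\le p/L$,

$$\mathbb EZ^+-\mathbb EZ^-=(N'-N)\int_{A^+}f\,d\mu+N\int_{A^+\setminus A^-}f\,d\mu\le t\Big(\frac{f^*(x)+2c}L+2f_c^*(x)\Big).$$

By (11) and Borel–Cantelli, with probability one

$$\limsup_n|m_n^*(w|x)-\mathbb Em_n^*(w|x)|\le\frac{2(1+f^*(x)+2c)}L+4f_c^*(x).$$

Let $L\to\infty$ and then $c\to\infty$. Lemma 4(a) shows that $f_c^*(x)\downarrow0$ and $\mathbb Em_n^*(w|x)\to f(x)$ for almost all $x$. □

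**PROOF OF THEOREM 1.** *Sufficiency.* We verify (11) for $0\le w\le1$. Fix $L$, and let $\rho>0$ be rational. Let $q_k$ be the least integer with $\varphi(q_k)\le k^{-3}$. By (2), $q_k$ is bounded by a power of $k$. For a triple in $\mathcal I_k$ use the block length

$$q=\min(q_k,\lceil\rho t\rceil).$$

Then $q\le2\rho t$ for large $k$. Since $\varphi(q)\le k^{-3}+\varphi(\rho t)$, conditions (2) and (3) give

$$\sum_k\sum_{\mathcal I_k}\varphi(q)\le C+C\sum_k\big(k^{-2}+\varphi(\rho b_k/L)\big)<\infty.\tag{12}$$

By (10), Lemma 5 applies to the odd and the even part of $Z$. Take $\sigma=t/(2L)$. Each remainder has integral at most $C\varphi(q)$. By (12), for almost all $x$ the remainders are summable, simultaneously for all rational $\rho$. It remains to choose $\rho$, depending on $x$, so that

$$\sum_k\sum_{\mathcal I_k}\mathbb P\big(|S^*-\mathbb ES|>t/(4L)\big)<\infty.\tag{13}$$

First suppose $t>2^{k/4}$. We have $0\le V_u\le q_k$ and $\mathbb ES\le2t$, so Bernstein's inequality bounds the probability by $2\exp(-t/(Cq_k))$. These terms have a finite sum.

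Now suppose $t\le2^{k/4}$. We may assume that $A^\pm(x)$ is a window $B_n(x)$ with $2^k\le n<2^{k+1}$. For large $k$ we have $a_n^d\ge2^{-k}$, and Lemma 4(d) gives

$$\mu(B(x,12a_n))\le2^{k/4}p\le2^{-k/2}.$$

Choose $j$ with $q_k\le2^j<2q_k$. By concavity of $g$, $\varphi(2q_k)\ge\varphi(q_k-1)^4\ge k^{-12}$. Hence $\varepsilon_j\ge k^{-12}/(2q_k)\ge2^{-k/2}$ for large $k$, and Lemma 6 applies. Write $T^{(i)}$ for $T$ with the time origin moved to $i$. If $i$ belongs to the block of $V_u$ and $X_i\in B_n(x)$, then $V_u\le T^{(i)}$.

By Lemma 4(a), $K(x)=\sup_n\mathbb E(\Gamma|X_0\in B_n(x))$ is finite for almost all $x$. Put

$$\delta=\min\Big(\frac1{32},\frac1{16LK(x)}\Big),\qquad\lambda=\frac{\delta g(q)}q.$$

As $V_u\le q$, concavity gives $\lambda V_u\le\delta g(V_u)\le\delta g(T^{(i)})$ for each $i$ as above. Bounding one factor $V_u$ by the number of these $i$, we find

$$\sum_u\mathbb E(\lambda^2V_u^2e^{\lambda V_u})\le\lambda\delta N\,\mathbb E(\Gamma1_{\{X_0\in B_n(x)\}})\le2\lambda\delta tK(x)\le\frac{\lambda t}{8L}.$$

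Since $e^v\le1+v+v^2e^{|v|}$, the left side dominates $\ln\mathbb E\exp(\pm\lambda(S^*-\mathbb ES))$. Choose a rational $\rho\le\delta/(16L)$. For large $k$,

$$\mathbb P\big(|S^*-\mathbb ES|>t/(4L)\big)\le2\exp\Big(-\frac{\delta g(q)t}{8Lq}\Big)\le2\varphi(q).$$

Together with (12), this proves (13), and hence (11).

Apply Lemma 7 to $w$ and to the constant $1$, and divide. For almost all $x$, with probability one,

$$\int w(y)\,m_n(dy|x)\to\int w(y)\,m(dy|x).\tag{14}$$

Let $\mathcal H_j$ consist of $\emptyset$, $\mathbb R$, and the open and closed left half-lines whose endpoint is rational or an atom of $Y^j$. Then (14) holds simultaneously for the indicators of the countably many sets $\prod_jH_j$ with $H_j\in\mathcal H_j$. This gives weak convergence.

Let $x$ be regular and $\epsilon>0$. The $j$th marginal of $m(\cdot|x)$ has finitely many atoms of size at least $\epsilon/2$, and they are endpoints of members of $\mathcal H_j$. Together with a fine rational grid they yield a finite subfamily of $\mathcal H_j$ such that every $(-\infty,y]$ lies between two members whose marginal masses differ by at most $\epsilon$. Taking products gives $\limsup D_n(x)\le d'\epsilon$. This proves (4).

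*Necessity.* Take $d'=1$; for larger $d'$ repeat the coordinate. In each example $X$ is uniform on a cube and $Y$ is uniform on $[0,1]$ and independent of $X$, so that all points are regular. Fix any $x$ interior to the cube. Let $n_k$ attain the minimum defining $b_k$. "The window" will mean $B_{n_k}(x)$, and $k$ is always large.

If $b_k\le A$ infinitely often, where $A\ge1$, take independent data. For those $k$, with probability at least $1/2$ the window holds at most $2A$ of the first $n_k$ observations, and then $D_{n_k}(x)\ge1/(4A)$. So we may assume $b_k\to\infty$.

We use the following consequence of the lemma of Kochen and Stone (1964). If the events $G_k$ are independent and $\sum\mathbb P(G_k)=\infty$, then

$$H_k\subset G_k,\quad\mathbb P(H_k)\ge\tfrac12\mathbb P(G_k)\quad\Longrightarrow\quad\mathbb P(H_k\text{ infinitely often})\ge\tfrac14.\tag{15}$$

*Independent data.* Suppose $\sum e^{-\rho b_k}=\infty$. Choose the cube so that the density of $X$ is $\eta=\rho/19$. Put $\pi=\eta a_{n_k}^d/2$ and $l=\lceil4\eta b_k\rceil\le5\eta b_k$. Let $G_k$ be the event that at least $l$ indices $i\in(2^{k-1},2^k]$ have $X_i$ in the window and $Y_i\le1/2$. Since $\eta b_k/8\le2^{k-1}\pi\le\eta b_k/4$,

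$$\mathbb P(G_k)\ge(2^{k-1}\pi/l)^l(1-\pi)^{2^{k-1}}\ge40^{-5\eta b_k}e^{-\eta b_k/2}\ge e^{-\rho b_k}.$$

Given $G_k$, the number of $i\le n_k$ with $X_i$ in the window and $Y_i>1/2$ has mean at most $n_k\pi/(1-\pi)\le\eta b_k$. Let $H_k$ be the part of $G_k$ where this number is at most $2\eta b_k$. Then (15) applies. On $H_k$ we have $m_{n_k}(1/2|x)\ge2/3$, so (4) fails.

*A general rate.* Let $U_j,\tau_j$, $j\in\mathbb Z$, be independent. Take $U_j$ uniform on $[0,1]^{d+1}$, and $\tau_j$ a nonnegative integer with

$$\mathbb P(\tau_j\ge l)=\varphi(l)-\varphi(l+1),\qquad l\ge1.$$

This is possible because $\varphi$ is convex. Put

$$s(i)=\min\{j\le i:j+\tau_j\ge i\},\qquad\xi_i=U_{s(i)}.$$

The minimum exists almost surely by Borel–Cantelli. The sequence is stationary with uniform marginal law. The event that $j+\tau_j\ge n$ for some $j\le0$ has probability at most $\varphi(n)$. Outside it, $(\xi_i)_{i\ge n}$ coincides with a function of $(U_j,\tau_j)_{j\ge1}$. Hence $\alpha(n)\le\varphi(n)$.

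Call $j$ *free* if $s(j)=j$. This event depends only on $(\tau_i)_{i<j}$ and has probability at least $1-\varphi(1)>0$. A free $j$ starts a run $\xi_j=\dots=\xi_{j+\tau_j}$. Let $1\le l_k\le2^{k-1}$ be integers such that

$$\sum_kb_k\mathbb P(\tau_0\ge l_k)=\infty.\tag{16}$$

For $2^{k-2}<j\le2^{k-1}$, let $E_j$ be the event that $j$ is free, $\tau_j\ge l_k$, and $X_j$ lies in the window. Let $G_k$ be the union of these events. By the ergodic theorem the free indices have positive density. So (16) shows that the conditional probabilities of the $E_j$, given $(U_i,\tau_i)_{i<j}$, have infinite sum almost surely. By Lévy's conditional Borel–Cantelli lemma, infinitely many $G_k$ occur almost surely.

Now condition on all the $\tau_j$. The $G_k$ become independent, and their conditional probabilities must have infinite sum. Suppose also that $j$ is the first index in its range for which $E_j$ occurs. Every other $U_{j'}$ is then either unconstrained or conditioned to miss the window. So the number of $i\in\{1,\dots,n_k\}$ with $s(i)\ne j$ and $X_i$ in the window has conditional mean at most $b_k$. Markov's inequality and (15) yield:

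(17) *With probability at least $1/4$, for infinitely many $k$, the window contains at time $n_k$ at least $l_k$ observations from one run with $\tau_j\ge l_k$, and at most $2b_k$ observations not from that run.*

Finally, suppose $\sum\varphi(\rho b_k)=\infty$. Take $l_k=\lfloor\rho b_k\rfloor$, which is $o(2^k)$. Condition (16) holds because

$$l\,\mathbb P(\tau_0\ge l)\ge\varphi(l)-\varphi(2l)\ge(1-\vartheta)\varphi(l).$$

For the $k$ in (17), $m_{n_k}(\cdot|x)$ has a jump of size at least $l_k/(l_k+2b_k)$, which tends to $\rho/(\rho+2)$. Since $m(\cdot|x)$ is continuous, (4) fails. □

**REMARK.** Condition (2) excludes mixing slower than every power, and we claim no exact test there. The proof does give both convergence statements of Theorem 1 if $na_n^d\ge n^\delta$ eventually, for some $\delta>0$, and $\sum_jj^2\alpha(2^j)<\infty$. Take $q=2^{\lfloor\delta k/2\rfloor}$. Then Bernstein's inequality gives (13), and the remainders have total integral at most $C\sum_kk\sum_{j\ge\lfloor\delta k/2\rfloor}\alpha(2^j)<\infty$.

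**PROOF OF THEOREM 2.** We first show that (5) implies (14) for every $w\ge0$ with $\mathbb Ew(Y)^r<\infty$. For a triple in $\mathcal I_k$ put

$$M=t^{\kappa/(r-1)},\qquad q=\lceil M^{r/\gamma}\rceil.$$

Split $Z=Z'+Z''$ according to $w=\min(w,M)+(w-M)_+$. By Markov's inequality and (10),

$$\int\mathbb P\big(|Z''-\mathbb EZ''|>t/(2L)\big)\,d\mu\le C\,\mathbb E(w(Y)-M)_+\le CM^{1-r}=Ct^{-\kappa}.$$

Apply Lemma 5 to the odd and even parts of $Z'/M$, with $\sigma=t/(4LM)$. The remainders have integral at most $CMq^{-\gamma}\le Ct^{-\kappa}$. The independent block sums lie in $[0,q]$ and have total mean at most $2tf^*(x)/M$. So, for almost all $x$, Bernstein's inequality gives

$$\mathbb P(|S^*-\mathbb ES|>\sigma/2)\le2\exp\big(-c(x)\,t/(Mq)\big)$$

with $c(x)>0$. Since $Mq\le2t^{\kappa/\kappa_0}$ and $\kappa<\kappa_0$, this is at most $C(x)t^{-\kappa}$. By (5), $\sum_k\sum_{\mathcal I_k}t^{-\kappa}<\infty$. This proves (11), and Lemma 7 gives (14).

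We now use the decomposition from Stute's proof. Put $w_c=(1/h)1_{\{h<c\}}$. By monotonicity of $h$,

$$D_n(h,x)\le c^{-1}D_n(x)+\int w_c(y)\,m_n(dy|x)+\int w_c(y)\,m(dy|x).$$

As $\kappa<\gamma$, condition (3) holds for $\varphi(t)=(1+t)^{-\gamma}$. Theorem 1 and (14) therefore bound $\limsup D_n(h,x)$ by $2\int w_c(y)\,m(dy|x)$, with probability one, for almost all regular $x$. This bound tends to zero as $c\downarrow0$ along a sequence.

Next assume (6). Decreasing $\kappa$, we may suppose $\kappa_0<\kappa<\gamma$. Since $(1+\gamma/r)(1+\kappa_0)=1+\gamma$, there is $0<\beta<\gamma/r$ with

$$(1+\beta)(1+\kappa)>1+\gamma.$$

Use the run construction with $\varphi(t)=(1+t)^{-\gamma}$, but replace the responses by $Y_i=-(1+\tau_{s(i)})^\beta$. The bound $\alpha(n)\le\varphi(n)$ holds as before, and $Y$ is independent of $X$. Moreover,

$$\mathbb P(\tau_{s(0)}\ge l)\le\sum_{j\ge0}\mathbb P(\tau_0\ge\max(j,l))=O(l^{-\gamma}),$$

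so $\mathbb E|Y|^r<\infty$. Take $h(y)=1/\max(1,-y)$, for which $1/h(Y)=|Y|$.

The integers $l_k=\lceil b_k^{(1+\kappa)/(1+\gamma)}\rceil=o(b_k)$ satisfy (16), because $\mathbb P(\tau_0\ge l)$ is of exact order $l^{-1-\gamma}$. Along the $k$ in (17),

$$l_k^\beta\,m_{n_k}(-l_k^\beta|x)\ge\frac{l_k^{1+\beta}}{l_k+2b_k}\to\infty,\tag{18}$$

whereas $l_k^\beta m(-l_k^\beta|x)\le\mathbb E|Y|$. Thus $\limsup D_n(h,x)=\infty$ with positive probability for every $x\in(0,1)^d$. □

**PROOF OF THEOREM 3.** Under (5), the preceding proof gives (14) for $w(y)=y_+$ and for $w(y)=(-y)_+$. Subtracting yields $m_n(x)\to m(x)$.

Under (6), take the example just constructed. All responses are negative, so $|m_{n_k}(x)|$ is at least the left side of (18). Hence $m_n(x)$ is unbounded with positive probability for every $x\in(0,1)^d$. □
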